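# The Price of Not Knowing the Perturbation Size in Rank-1 Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-one matrix with entries in a known interval $[1/\rho,\rho]$ from an arbitrary connected set of adversarially perturbed entries. Hendrickx, Olshevsky and Saligrama gave a fast method that is not told the size of the perturbation and is minimax optimal in Frobenius norm as that size tends to zero. With unlimited computation, least squares meets the local minimax benchmark at every size. We show that polynomial-time methods cannot do so, assuming the Unique Games Conjecture and P ≠ NP, and we determine how much they lose. If the size is known up to a factor $\Gamma$, the best achievable ratio to the benchmark is of order $\Gamma$, until it saturates at $(\log\rho)^{1/2+o(1)}$. If the benchmark is evaluated at $K\ge2$ times the true size, these values become $\Gamma/K$ and $(\log\rho)^{1/2+o(1)}/K^2$, as long as they exceed one. Our lower bound and our algorithm agree up to absolute constants in the first regime, and up to $(\log\log\rho)^{3/2}$ in the second.

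## 1 Introduction

We consider the estimation of a positive rank-one matrix $A\in\mathbb R^{m\times n}$ from the values
$$Y_{ij}=A_{ij}+\Delta_{ij},\qquad (i,j)\in\Omega .$$
The mask $\Omega$ and the perturbation $\Delta$ are arbitrary, except that the bipartite graph of $\Omega$ is always assumed connected. We write $\|\cdot\|_\Omega$ for the Frobenius norm restricted to $\Omega$, and $\delta=\|\Delta\|_\Omega$. The matrix $A$ is known to lie in the set $\mathcal A_\rho$ of rank-one matrices with entries in $[1/\rho,\rho]$.

Hendrickx, Olshevsky and Saligrama [1] proved that weighted least squares in log-space is minimax optimal as $\delta\to0$, for every matrix and mask. That method is fast and does not need to know $\delta$. We would like to understand whether speed, optimality and ignorance of $\delta$ remain compatible when $\delta$ is not small.

The benchmark at a finite perturbation size is the local modulus of continuity, in the sense of [2, 3]:
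$$\omega(A,t)=\sup\{\|B-A\|_F:\ B\text{ positive of rank one},\ \|B-A\|_\Omega\le t\}.$$
If $\|B-A\|_\Omega\le2\delta$, the same data can arise from $A$ and from $B$ under perturbations of size at most $\delta$. Every method therefore errs by at least $\|B-A\|_F/2$ on one of them.

Both lower bounds of [1] concern this function. Its slope at zero is the spectral quantity $\lambda_{\max}(K_WL_W^\dagger)^{1/2}$ of that paper. The exponential errors that [1] exhibits for consistent methods are large values of $\omega$.

To describe partial knowledge of $\delta$, fix $\Gamma\in[1,\infty]$. When $\Gamma<\infty$, the method receives a *hint* $\tau>0$ with $\tau/\Gamma\le\delta\le\tau$. When $\Gamma=\infty$ it receives none. For $M,K\ge1$, we call a method **$(M,K)$-optimal** if
$$\|\hat A-A\|_F\le M\,\omega(A,K\delta)\tag{1}$$
for all dimensions, all connected masks, all $A\in\mathcal A_\rho$, all $\Delta$, and all valid hints.

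Statistically, no hint is needed. Any minimizer $\hat A$ of $\|B-Y\|_\Omega$ over $B\in\mathcal A_\rho$ satisfies $\|\hat A-A\|_\Omega\le2\delta$, so least squares is $(1,2)$-optimal. *Our question is which pairs $(M,K)$ can be achieved in polynomial time.*

## 2 Related Work

The closest work is [1]. Besides the log-space method, it gives a Markov chain method whose error is polynomially bounded when $\rho$ is known. Neither guarantee has the form (1). Cosse and Demanet [4] prove stability of a semidefinite relaxation that is given a bound on $\delta$, and Cifuentes and Li [5] treat related relaxations for tensors. Király and Theran [6] and Chen, Xi and Yu [7] give entrywise guarantees on arbitrary masks under random noise.

Existing hardness results concern the fit to the revealed entries. Gillis and Glineur [8] show that rank-one fitting with missing data is NP-hard to solve to inverse-polynomial accuracy. Razenshteyn, Song and Woodruff [9] exclude some constant approximation factor under a hypothesis on random formulas. Higher ranks are treated in [10, 11]. These results do not rule out (1): a good estimate need not fit the data well, and $\omega$ may be large on the hard instances. We know of no earlier computational lower bound for (1).

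An unknown noise level can often be handled by Lepski's method [12], which compares the estimates obtained from different guesses. That comparison needs an error bound for each guess. Here the bound depends on the unknown matrix, and our results show that this obstacle cannot be removed.

Our reduction starts from Khot's Unique Games Conjecture (UGC) [13]. A proof of the conjecture was posted in September 2026 [14]. Granting that preprint, our only hypothesis is P ≠ NP, but we keep the UGC in our statements.

We borrow several ideas. The layered layout and cyclic shift come from Lee's test for length-bounded cuts [15]. That test uses edges of infinite weight, which a squared perturbation budget does not provide, so our test needs further arcs and a different analysis. We use the influence decoding of [16], the invariance principle of [17], and the Gaussian rotation argument of Kindler and O'Donnell [18]. Our algorithm starts from a Kullback–Leibler fit, a classical device for rank-one models (see for example [19]).

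### 2.1 Our contributions

*Our main contribution is a lower bound.* Under the UGC and P ≠ NP, for $\rho\ge16$, every polynomial-time $(M,K)$-optimal method has
$$M\gtrsim\min\left\{\frac{\Gamma}{K},\ \frac{\sqrt{\log\rho}}{K^2(\log\log\rho)^{3/2}}\right\}.$$
In particular, no polynomial-time method based only on the revealed entries extends the optimality result of [1] to all perturbation sizes with absolute constants.

*Our second contribution is to show that this trade-off is essentially the right one.* For every $K\ge2$, and with no complexity assumption, we give a polynomial-time method with
$$M\lesssim1+\min\left\{\frac{\Gamma}{K},\ \frac{\sqrt{\log\rho}}{K^2}\right\}.$$

## 3 The algorithm: a penalized fit in log-space

### 3.1 Algorithm Description

We first project the revealed entries onto $[1/\rho,\rho]$ and keep the name $Y$. The bound $\|Y-A\|_\Omega\le\delta$ is preserved. For a vector $u$ indexed by the rows and columns, put $(\nabla u)_{ij}=u_i-u_j$. The positive rank-one matrices are the entrywise exponentials $X=e^{\nabla u}$, and membership in $\mathcal A_\rho$ is a system of linear inequalities in $u$.

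The squared residual is not convex in $u$, but the following substitute is:
$$\Phi(X)=\sum_{(i,j)\in\Omega}\Big[\tfrac12(X_{ij}^2-Y_{ij}^2)-Y_{ij}^2\log\frac{X_{ij}}{Y_{ij}}\Big].$$
Informally, $\Phi$ trusts overstated entries too much, and can therefore inflate weakly determined parts of the matrix. We counter this by penalizing the sensitivity of the estimate. For $\tau>0$ let
$$S_\tau(X)=\max\Big\{\sum_{i,j}X_{ij}^2|v_i-v_j|^2:\ \sum_{(i,j)\in\Omega}Y_{ij}^2|v_i-v_j|^2\le\tau^2\Big\},\tag{2}$$
where each row and each column is assigned a vector in the unit ball of $\mathbb R^{m+n}$. This is a semidefinite program. Without the unit-ball constraint, its value would be $\tau^2$ times the eigenvalue used in [1].

Let $X^0$ minimize $\Phi$ over $\mathcal A_\rho$, and for $\tau>0$ let
$$X^\tau=\arg\min_{X\in\mathcal A_\rho}\ \Phi(X)+48\tau^2\log S_\tau(X).\tag{3}$$
With a hint $\tau$, we return $X^\tau$. Without one, we proceed as follows.

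**Algorithm 1** Recovery without a hint, with parameter $K\ge2$

1. If $Y$ has an exact completion in $\mathcal A_\rho$, return it.
2. Compute $X^0$ and $\hat\delta=\|X^0-Y\|_\Omega$.
3. Choose any $\tau\in[4\hat\delta/K,\,8\hat\delta/K]$.
4. Return the entrywise minimum of $X^0$ and $X^\tau$.

If a rank-one output is wanted, taking the best rank-one approximation at most doubles the error.

**Computational Efficiency.** The function $\log S_\tau$ is a supremum of log-sum-exp functions of $u$, so (3) is a convex program. The ellipsoid method [20] solves it in polynomial time. Precision is discussed at the end of Appendix A.

### 3.2 Accuracy Results

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\rho>1$ and $K\ge2$:*

*(a) if $\Gamma<\infty$, the estimate $X^\tau$ is $(M,K)$-optimal with $M=C(1+\Gamma/K)$;*

*(b) Algorithm 1 is $(M,K)$-optimal with $M=C(1+\sqrt{\log\rho}/K^2)$.*

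The proof uses only competitors $B\in\mathcal A_{2\rho}$ in the definition of $\omega$. The theorem thus does not rely on the very large values that $\omega$ can take when $B$ is unrestricted.

## 4 Lower bounds

One may ask whether either loss in Theorem 1 is an artifact of the method. Our main result shows that both are necessary.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\rho\ge16$, $\Gamma\in[1,\infty]$ and $M,K\ge1$ such that*
$$M\le c\,\min\left\{\frac{\Gamma}{K},\ \frac{\sqrt{\log\rho}}{K^2(\log\log\rho)^{3/2}}\right\}.\tag{4}$$
*Under the UGC, a polynomial-time $(M,K)$-optimal method implies P = NP. This holds even for square matrices whose revealed entries take only two values, both in $[1,\rho]$.*

To see where the product $MK^2$ comes from, consider our instances. All revealed entries equal $1$, except for a group that claims a large value $\Theta$ for one block of the matrix. The all-ones matrix explains these data by treating the group as a perturbation, of size about $\tau$. The mask is built so that it is hard to distinguish two situations.

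- The claim can be accepted at a cost well below $\tau/(MK)$. An optimal method must then accept it.
- Accepting the claim, even in part, costs more than $K\tau$. An optimal method must then reject it.

The ratio of these two costs is $MK^2$, and a mask can hide a ratio of nearly $\sqrt{\log\rho}$.

Combining the two theorems gives the following.

**Corollary 1.** *Assume the UGC and P ≠ NP. For $\rho\ge16$ and $K\ge2$, let $M^*$ be the infimum of the $M\ge1$ for which a polynomial-time $(M,K)$-optimal method exists.*

*(a) If $K\Gamma\le\sqrt{\log\rho}/(\log\log\rho)^{3/2}$, then $M^*$ is within absolute constant factors of $1+\Gamma/K$.*

*(b) If $\Gamma=\infty$ and $K=2$, then $M^*=(\log\rho)^{1/2+o(1)}$ as $\rho\to\infty$.*

*(c) If $\Gamma=\infty$ and $M$ is any sufficiently large constant, the infimum of the values of $K$ achievable in polynomial time is $(\log\rho)^{1/4+o(1)}$.*

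## 5 Conclusions

Knowing the size of the perturbation is unnecessary for meeting the local minimax benchmark with unlimited computation. Under the UGC and P ≠ NP, it is necessary in polynomial time, and we have determined the cost of not knowing it. Our bounds leave a factor $(\log\log\rho)^{3/2}$ open in the saturated regime. The lower bound concerns worst-case masks with $\rho$ fixed as the dimension grows, and says nothing about random masks.

## References

[1] J. M. Hendrickx, A. Olshevsky, V. Saligrama. Minimax rank-1 matrix factorization. *AISTATS*, 2020.

[2] D. L. Donoho, R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 1991.

[3] T. T. Cai, M. G. Low. A framework for estimation of convex functions. *Statistica Sinica* 25, 2015.

[4] A. Cosse, L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.

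[5] D. Cifuentes, Z. Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062.

[6] F. J. Király, L. Theran. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.

[7] Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

[8] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[9] I. Razenshteyn, Z. Song, D. P. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

[10] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[11] D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[12] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1991.

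[13] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[14] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[15] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133.

[16] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 2007.

[17] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 2010.

[18] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

[19] K. Ghalamkari, M. Sugiyama. Fast rank-1 NMF for missing data with KL divergence. *AISTATS*, 2022.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[21] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

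# Supplementary Material

## A Proof of Theorem 1

All operations on matrices in this appendix are entrywise, and $C$ denotes absolute constants. A *ramp* of $d\in\mathbb R^{m+n}$ is a vector $\phi=g(d)$, where $g:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. We use a linearized version of the modulus,
$$\sigma(B,t)=\max\{\|B\nabla\phi\|_F:\ \phi\in[0,1]^{m+n},\ \|B\nabla\phi\|_\Omega\le t\}.$$

**Lemma A.1.** *Let $B$ be positive of rank one.*

*(a) We have $\sigma(B,\lambda t)\le\lambda\sigma(B,t)$ for $\lambda\ge1$, and $\sigma(B,t)\le3\omega(B,t)$.*

*(b) Every $d$ has a ramp $\phi$ with $\|B\min(1,|\nabla d|)\|_F\le8\|B\nabla\phi\|_F$.*

*Proof.* For the first claim in (a), divide $\phi$ by $\lambda$. For the second, use the competitor $Be^{\nabla\phi/2}$ and the bounds $|z|/3\le|e^{z/2}-1|\le|z|$ for $|z|\le1$.

For (b), write $B_{ij}^2/\|B\|_F^2=\mu_i\nu_j$ with probability vectors $\mu,\nu$. Let $\theta$ be a median of $d_j$ under $\nu$, and let $\psi$ be the projection of $d-\theta$ onto $[-\frac12,\frac12]$. Then $\min(1,|d_i-d_j|)\le2|\psi_i|+2|\psi_j|$.

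For each row $i$, the columns with $\psi_i\psi_j\le0$ have $\nu$-mass at least $1/2$. In the norm of $L^2(\mu\times\nu)$, this gives $\|\psi_i\|\le\sqrt2\|\nabla\psi\|$, and hence $\|\psi_j\|\le(1+\sqrt2)\|\nabla\psi\|$. Take $\phi=\psi+\frac12$. □

We next record the optimality conditions. Let $X,B\in\mathcal A_\rho$, write $X=Be^{\nabla d}$, and let $\phi$ be a ramp of $d$. Then $\nabla\phi\,\nabla d\ge0$ and $|\nabla\phi|\le\min(1,|\nabla d|)$. Since $|X^2-B^2|=\max(X,B)^2(1-e^{-2|\nabla d|})$, it follows that
$$(X^2-B^2)\nabla\phi\ge\tfrac12\max(X,B)^2(\nabla\phi)^2.\tag{5}$$

For $0\le t\le1$, the matrix $Xe^{-t\nabla\phi}$ lies entrywise between $X$ and $B$, so it belongs to $\mathcal A_\rho$. If $X=X^\tau$, the right derivative of the objective along this curve is therefore nonnegative. By Danskin's formula, there is a maximizer $v$ in (2) such that
$$\langle X^2-Y^2,\nabla\phi\rangle_\Omega+96\tau^2\,\mathbb E_\pi\nabla\phi\le0,\qquad\pi_{ij}=\frac{X_{ij}^2|v_i-v_j|^2}{S_\tau(X)}.\tag{6}$$
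For $X=X^0$, the same inequality holds without the second term.

When $B=A$, put $E=\|\max(X,A)\nabla\phi\|_\Omega$. From (5) and $Y^2-A^2=2A(Y-A)+(Y-A)^2$, we obtain
$$\langle X^2-Y^2,\nabla\phi\rangle_\Omega\ge\tfrac12E^2-2\delta E-\delta^2\ge-3\delta^2.\tag{7}$$

**Proposition A.1.** *If $\tau>0$ and $\delta\le\tau$, then $\|X^\tau-A\|_F\le C\sigma(A,\tau)$.*

*Proof.* Write $X=X^\tau=Ae^{\nabla d}$. By (6) and (7), every ramp of $d$ satisfies
$$E\le17\tau,\qquad\mathbb E_\pi\nabla\phi\le\tfrac1{32},\tag{8}$$
where $\pi$ may depend on the ramp. In particular $\|Y\nabla\phi\|_\Omega\le18\tau$, so $\phi/18$ is feasible in (2). Since $|X-A|\le(X+A)\min(1,|\nabla d|)$, Lemma A.1 gives
$$\|X-A\|_F\le C\sqrt{S_\tau(X)}+C\sigma(A,\tau).$$
It remains to prove that $S_\tau(X)\le CS_\tau(A)$ and $S_\tau(A)\le C\sigma(A,\tau)^2$.

For the first inequality, write $X_{ij}^2/\|X\|_F^2=\mu_i\nu_j$ with probability vectors $\mu,\nu$. Let $\chi$ be the projection onto $[0,1]$, and use the ramp defined by
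$$g(z)=\tfrac12\sum_j\nu_j\chi(z-d_j)+\tfrac12\sum_i\mu_i\chi(z-d_i+1).$$
Whenever $d_i-d_j\ge1$, we have
$$\phi_i-\phi_j\ge\tfrac12\nu\{j':d_j\le d_{j'}\le d_i-1\}+\tfrac12\mu\{i':d_j+1\le d_{i'}\le d_i\}.$$

Let $\mathcal X$ be the set of pairs with $d_i-d_j\ge1$ and $\phi_i-\phi_j<1/8$. Within one row, apply the last inequality to the pair of $\mathcal X$ with the smallest $d_j$. It shows that this row of $\mathcal X$ has $\nu$-mass at most $1/4$. Using the largest $d_i$ shows likewise that each column of $\mathcal X$ has $\mu$-mass at most $1/4$. With $\bar v=\sum_j\nu_jv_j$, we get
$$\sum_{\mathcal X}\mu_i\nu_j|v_i-v_j|^2\le\tfrac12\sum_i\mu_i|v_i-\bar v|^2+\tfrac12\sum_j\nu_j|v_j-\bar v|^2=\tfrac12\sum_{i,j}\mu_i\nu_j|v_i-v_j|^2.$$
Thus $\pi(\mathcal X)\le1/2$.

Setting $p=\pi\{\nabla d<1\}$, we deduce $\mathbb E_\pi\nabla\phi\ge\frac18(\frac12-p)-p$, and (8) gives $p\ge1/36$. On $\{\nabla d<1\}$ we have $X\le eA$. Hence $S_\tau(X)\le36e^2S_\tau(A)$.

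For the second inequality, let $v$ attain $S_\tau(A)$. Since $|v_i-v_j|\le2$,
$$\sum_\Omega A_{ij}^2|v_i-v_j|^2\le(\tau+2\delta)^2\le9\tau^2.$$
We round $v$ by a random Fourier feature [21]. Put $\phi_k=\frac12(1+\sin(\langle\gamma,v_k\rangle+\vartheta))$, with $\gamma$ standard Gaussian and $\vartheta$ independent and uniform on $[0,2\pi]$. Then
$$\mathbb E(\phi_i-\phi_j)^2=\tfrac14\big(1-e^{-|v_i-v_j|^2/2}\big)\in\big[\tfrac1{20}|v_i-v_j|^2,\ \tfrac18|v_i-v_j|^2\big].$$
By Lemma A.1(a), $\|A\nabla\phi\|_F^2\le\sigma(A,\tau)^2(1+\|A\nabla\phi\|_\Omega^2/\tau^2)$. Taking expectations gives $S_\tau(A)/20\le\frac{17}8\sigma(A,\tau)^2$. □

Part (a) of Theorem 1 follows from Proposition A.1, Lemma A.1(a) and $\tau\le\Gamma\delta$.

### A.1 Recovery without a hint

If Algorithm 1 stops at its first step, its error is at most $\omega(A,\delta)$. Otherwise $\delta$ and $\hat\delta$ are positive.

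With $z=X_{ij}/Y_{ij}$, a term of $\Phi$ equals $Y_{ij}^2[\frac12(z-1)^2+z-1-\log z]$. We have
$$0\le z-1-\log z\le(z-1)^2\big(\tfrac12+\max\{0,\log(1/z)\}\big),$$
where the case $z<1$ follows from the power series in $1-z$. As $z\ge\rho^{-2}$ on $\mathcal A_\rho$,
$$\hat\delta^2\le2\Phi(X^0)\le2\Phi(A)\le2(1+2\log\rho)\,\delta^2.\tag{9}$$

*Case $\delta\le\tau$.* We have $|\hat A-A|\le|X^\tau-A|+(A-X^0)_+$. Write $X^0=Ae^{\nabla d}$. By (6) and (7), each ramp of $d$ has $\|A\nabla\phi\|_\Omega\le5\delta$. Since $(A-X^0)_+\le A\min(1,|\nabla d|)$, Lemma A.1 gives $\|(A-X^0)_+\|_F\le40\sigma(A,\delta)$. Together with Proposition A.1, this yields
$$\|\hat A-A\|_F\le C\sigma(A,\tau)\le C\Big(1+\frac\tau{K\delta}\Big)\omega(A,K\delta).$$
By (9), $\tau/(K\delta)\le8\sqrt{2+4\log\rho}/K^2$, as required.

*Case $\tau<\delta$.* Now $\hat\delta\le K\delta/4$, so $\|X^0-A\|_\Omega\le(K/4+1)\delta\le K\delta-\delta/2$. Therefore
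$$\|X^0-A\|_F\le\omega(A,K\delta),\qquad\omega(X^0,\delta/2)\le2\omega(A,K\delta).$$
Write $X^\tau=X^0e^{\nabla d}$, and let $\phi$ be a ramp of $d$. Apply (6) to $X^\tau$ with $\phi$, and to $X^0$ with the ramp $1-\phi$ of $-d$. Adding the two inequalities and using (5) gives $\frac12\|X^0\nabla\phi\|_\Omega^2\le96\tau^2$. By Lemma A.1,
$$\|\hat A-X^0\|_F=\|(X^0-X^\tau)_+\|_F\le8\sigma(X^0,14\tau)\le C\omega(X^0,\delta/2).$$
This proves part (b). □

**Precision.** Take all inputs and parameters rational. Step 1 is done exactly by propagation along a spanning tree. If it fails, either an alternating product of the data around a cycle differs from $1$, or one along a row-to-column path leaves $[1/\rho,\rho]$. The discrepancy is at least $2^{-\mathrm{poly}}$ in the input length, and hence so are $\delta$ and $\hat\delta$. With a hint, $\delta\ge\tau/\Gamma$.

Rescaling $A$ shows that $\omega(A,t)\ge t$, so an additive error $2^{-\mathrm{poly}}$ is harmless. Finally, the Hessian of $\Phi$ in $u$ dominates $2\rho^{-2}$ times the Laplacian of the mask. Approximate minimizers are thus close to the exact ones, and polynomially many bits suffice.

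## B Proof of Theorem 2

**High-level idea of proof.** We build a network whose two terminals can be pulled apart cheaply exactly when a unique game is nearly satisfiable. The cheap solution reads one coordinate of a long vector. It changes linearly under a cyclic shift of the vector, apart from rare wrap-arounds. For a function with no influential coordinate, we show that a shift by $H$ produces a change proportional only to $\sqrt H$, which is too little. We then realize the network as a mask.

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=(v,w)$. A labeling satisfies $e$ if $\mathrm{lab}(v)=\pi_e(\mathrm{lab}(w))$. The *value* is the largest fraction of edges satisfied by a labeling. The UGC states that for each $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For an integer $b\ge40$, let $H$ be the least power of $4$ with $\sqrt H\ge1400b$, and put
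$$r=2^b,\qquad T=br,\qquad\ell=2r/H,\qquad\kappa=2H/r.$$
Note that $H\le r/2$. A *network* has a node set $V$, terminals $\mathsf s,\mathsf t\in V$, and weights $W_{pq}\ge0$ on ordered pairs. The cost of $u:V\to\mathbb R$ is
$$\mathcal C(u)=\sum_{p\ne q}W_{pq}\,(2^{u_p-u_q}-1)^2.$$

**Proposition B.1.** *For each $b\ge40$ there is $\zeta>0$ such that, for each fixed $R$, a unique game can be mapped in polynomial time to a network with $\sum W_{pq}\le2$ and the following properties.*

*(i) If the value is at least $1-\zeta$, some $u:V\to[-2T,T]$ has $u_{\mathsf s}-u_{\mathsf t}=T$ and $\kappa/4\le\mathcal C(u)\le\kappa$.*

*(ii) If the value is at most $\zeta$, every $u$ with $\mathcal C(u)\le1/100$ has $|u_{\mathsf s}-u_{\mathsf t}|\le T/2$.*

### B.1 The network

Identify $\mathbb Z_r$ with $\{0,\dots,r-1\}$. A *coupling* is a distribution of pairs $(x,y)\in\mathbb Z_r^2$ with uniform marginals. On $\mathbb Z_r^R$, we apply it independently to each coordinate. For $F:\mathbb Z_r^R\to\mathbb R$ and a coupling $P$, set
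$$D_F(P)=\mathbb E_{(x,y)\sim P}|F(x)-F(y)|.$$

For $0\le j\le b$, split $\mathbb Z_r$ into consecutive *cells* of length $2^j$. Let $x$ be uniform, with position $\beta\in\{0,\dots,2^j-1\}$ in its cell. We use two couplings.

- $N_{j,\epsilon}$: with probability $\epsilon$, draw $y$ uniformly from the cell of $x$. Otherwise $y=x$.
- $P_j$: if $\beta=2^j-1$, draw $y$ uniformly from the cell of $x$. Otherwise $y=x+1$ with probability $(\beta+1)/2^j$, and $y=x$ with the remaining probability.

Under $P_j$, the probability that $\beta<2^j-1$ and that $y$ has position $i$ is
$$2^{-j}\big[i2^{-j}+1-(i+1)2^{-j}\big]=2^{-j}(1-2^{-j}).$$
So $y$ is uniform and independent of the event $\beta=2^j-1$. We always have $y\le x+1$, and $P_0$ is the identity coupling.

The nodes are $\mathsf s$, $\mathsf t$ and all triples $(w,a,x)$, where $w$ is a right vertex of the game, $0\le a\le\ell$, and $x\in\mathbb Z_r^R$. For $e=(v,w)$, write $[e,a,x]$ for the node $(w,a,x\circ\pi_e)$, where $(x\circ\pi_e)_i=x_{\pi_e(i)}$.

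Draw a uniform edge $e=(v,w)$, and a second edge $e'$ uniformly among those at $v$. Independently draw $a$ uniformly from $\{1,\dots,\ell\}$, and $x$ uniformly. Each line below describes one or more families of random arcs.

| Family | Arc $p\to q$ | Slack $h$ |
|---|---|---|
| noise, one for each $0\le j\le b$ | $[e,a,y]\to[e',a,x]$, with $(x,y)\sim P_j$ | $b$ |
| step | $[e,a-1,x]\to[e,a,x]$ | $bH$ |
| three end families | $\mathsf s\to[e,0,x]$; $\ [e,\ell,x]\to\mathsf t$; $\ \mathsf t\to\mathsf s$ | $0$ |
| shift | $[e,a,x+H\mathbf 1]\to[e,a-1,x]$ | none |

A family with slack $h$ has total weight $4^{-h}/r$, and the shift family has total weight $1$. Within a family, weight is distributed in proportion to probability. We let $W_{pq}$ be the sum over the families, discarding loops. The total weight is at most $1+(b+5)/r\le2$.

*Proof of Proposition B.1(i).* Given a labeling that satisfies a fraction at least $1-\zeta$ of the edges, set
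$$u(w,a,x)=b\,(x_{\mathrm{lab}(w)}-aH),\qquad u_{\mathsf s}=0,\qquad u_{\mathsf t}=-T.$$
Step and end arcs satisfy $u_p-u_q\le h$, so these four families cost at most $1/r$ each. Noise arcs satisfy the same inequality when $e$ and $e'$ are both satisfied, and they always satisfy $u_p-u_q\le T$. For $\zeta\le4^{-T}/2$, each noise family thus costs at most $2/r$.

On a shift arc, $u_p-u_q$ equals $-T$ with probability $H/r$, and $0$ otherwise. Hence
$$\frac Hr(1-2^{-T})^2\le\mathcal C(u)\le\frac{H+2b+6}r,$$
which gives (i). □

### B.2 Proof of Proposition B.1(ii)

We use the Efron–Stein decomposition $F=\sum_{S\subseteq[R]}F^S$. The degree of $F$ is the largest $|S|$ with $F^S\ne0$. The influence of coordinate $i$ is $\mathrm{Inf}_i(F)=\sum_{S\ni i}\|F^S\|_2^2$, and $\mathrm{Inf}_i^{\le d}$ restricts this sum to $|S|\le d$.

**Step 1: consequences of a small cost.** Suppose $\mathcal C(u)\le1/100$. For $h\ge0$ we have $2^{(z-h)_+}\le1+2^{-h}|2^z-1|$. The Cauchy–Schwarz and Jensen inequalities therefore give, for each family with slack $h$,
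$$\mathbb E(u_p-u_q-h)_+\le\log_2(1+\sqrt r)\le b.\tag{10}$$
For the shift family, Markov's inequality gives
$$\Pr(|u_p-u_q|>1)\le0.04.\tag{11}$$

By (10), $u_{\mathsf t}-u_{\mathsf s}\le b\le T/2$. Suppose, for a contradiction, that $u_{\mathsf s}-u_{\mathsf t}>T/2$. Let $f$ be the projection of $u-u_{\mathsf t}$ onto $[0,T/2]$. Projection is monotone and 1-Lipschitz, so $f$ also satisfies (10) and (11). Moreover $f_{\mathsf s}=T/2$ and $f_{\mathsf t}=0$.

The two endpoints of a noise arc have the same distribution. For each noise family, (10) thus gives $\mathbb E|f_p-f_q|=2\mathbb E(f_p-f_q)_+\le4b$.

Let $F_{v,a}(x)$ be the average of $f[e,a,x]$ over the edges $e$ at $v$. We omit the indices $v,a$ from now on, and expectations include averaging over them. Jensen's inequality gives
$$\mathbb E\,D_F(P_j)\le4b,\qquad\mathbb E\,|f[e,a,x]-F(x)|\le4b,\tag{12}$$
where the second bound uses $j=0$. By Lemma C.1 below, $\mathbb E\,D_F(N_{j,\epsilon})\le8b$ whenever $\epsilon\le2^{-j}$.

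**Step 2: passing to low degree.** Let $G=\sum_S(1-1/r)^{|S|}F^S$. Then $G(x)$ is the conditional mean of $F(y)$ under $N_{b,1/r}$, so $\mathbb E|F-G|\le8b$.

Choose $d$ with $(1-1/r)^dT\le b$, and let $Q$ be the part of $G$ of degree at most $d$. Then $\|Q\|_2\le T$ and $\mathrm{Inf}_i(Q)\le\mathrm{Inf}_i^{\le d}(F)$. We also have
$$\mathbb E|F-Q|\le9b,\qquad\mathbb E\,D_Q(N_{j,\epsilon})\le26b\quad\text{for }\epsilon\le2^{-j}.\tag{13}$$

**Step 3: influential coordinates are rare.** Let $\iota>0$ be given by Lemma C.3. It depends only on $b$. Call $(v,a)$ *exceptional* if $\mathrm{Inf}_i^{\le d}(F_{v,a})>\iota$ for some $i$.

Suppose that this has probability greater than $1/T$, and fix a value of $a$ for which it still does. Label each exceptional $v$ by such an $i$. Label each $w$ by a uniform element of
$$\{i':\mathrm{Inf}_{i'}^{\le d}(f(w,a,\cdot))\ge\iota/2\},$$
if this set is nonempty. The set has at most $2dT^2/\iota$ elements.

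Influences are convex in the function and are at most $T^2$ here. So at an exceptional $v$, the set contains $\pi_e^{-1}(i)$ for at least a fraction $\iota/(2T^2)$ of the edges $e$. The value of the game is then at least $\iota^2/(4dT^5)$. We choose $\zeta$ below this number and below $4^{-T}/2$. Exceptional pairs then have probability at most $1/T$.

**Step 4: the shift has little effect.** Apply Lemma C.3 to the other pairs, and the bound $D_Q\le2T$ to the exceptional ones. With (13), this gives
$$\mathbb E\,D_Q(N_{j,2H/2^j})\le52b\sqrt H+3\qquad\text{whenever }H<2^j\le r.$$
Put $U=f[e,a,x+H\mathbf 1]-f[e,a,x]$. Lemma C.2, together with (12) and (13), yields
$$\mathbb E|U|\le2b(52b\sqrt H+3)+26b\le140b^2\sqrt H\le bH/10.$$

**Step 5: the contradiction.** Let $J=f[e,a-1,x]-f[e,a,x]$. The average over $a$ telescopes, so (10) for the end families gives
$$\mathbb EJ\ge(T/2-2b)/\ell\ge bH/4-2b.$$
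On the other hand, $U-J$ is the difference of $f$ across a shift arc, and
$$J\le1+|U|+bH\,\mathbf 1\{|U-J|>1\}+(J-bH)_+.$$
By (11), and by (10) for the step family, $\mathbb EJ\le1+0.14\,bH+b$. The two bounds give $0.11\,bH\le3b+1$, which is false. □

### B.3 From networks to matrices

**Parameters.** Since $\omega$ is nondecreasing, we may round $K$ up to an integer at the cost of changing $c$. Let $b\ge40$ be least such that $\kappa^{-1/2}\ge200MK^2$. This inequality fails at $b=40$, and $\kappa^{-1}$ at most doubles when $b$ increases by one. Hence
$$200MK^2\le\kappa^{-1/2}\le300MK^2.\tag{14}$$

By (4) and (14), $2^b/b^2\le C c^2\log\rho/(\log\log\rho)^3$ for an absolute constant $C$. For small $c$, this gives first $b\le3\log\log\rho$ and then $3T=3b2^b\le\log\rho$. With $\Theta=2^T$, we may therefore assume
$$\Theta^3\le\rho,\qquad\Gamma\ge30MK.$$
By (14) we also have $M\le\sqrt r/200\le\sqrt\Theta/200$.

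**The instance.** Take the network of Proposition B.1, and put
$$\tau=r|V|\Theta^3,\qquad Z=(20K\tau)^2,\qquad N=Z^6.$$
Give each terminal $N$ rows and $N$ columns. Give every other node $Z^3$ rows and $Z^3$ columns. Block $(p,q)$ consists of the rows of $p$ and the columns of $q$. We reveal:

- every entry of each diagonal block, with value $1$;
- $\lfloor ZW_{pq}\rfloor+1$ entries of each block $(p,q)$ with $p\ne q$, with value $1$;
- a further $(\tau/\Theta)^2$ *special* entries of block $(\mathsf s,\mathsf t)$, with value $\Theta$.

The mask is connected and has polynomial size. At most $4Z$ revealed entries lie outside the diagonal blocks. If $\Gamma<\infty$, the hint is $\tau$.

**Lemma B.1.** *Let $A$ be positive and equal to a constant $A_{pq}\le\Theta^3$ on each block, with $A_{pp}=1$. Let $B$ be positive of rank one with $\|B-A\|_\Omega\le K\tau$. Then there are numbers $z_p>0$ such that $|B_{ij}-z_p/z_q|\le Z^{-1/2}$ on every block $(p,q)$, and*
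$$\|B-A\|_F\le N\big(|z_{\mathsf s}/z_{\mathsf t}-A_{\mathsf{st}}|+|z_{\mathsf t}/z_{\mathsf s}-A_{\mathsf{ts}}|+1\big).\tag{15}$$

*Proof.* Write $B=xy^T$, and let $\bar x_p,\bar y_p$ be the averages over the rows and columns of $p$. Recall that $K\tau=\sqrt Z/20$. Apply Cauchy–Schwarz along a row or column of the diagonal block of $p$. It shows that $x_i\bar y_p$ and $\bar x_py_j$, and hence $\bar x_p\bar y_p$, are within $1/(20Z)$ of $1$.

Put $z_p=1/\bar y_p$. On block $(p,q)$,
$$\frac{B_{ij}}{z_p/z_q}=\frac{(x_i\bar y_p)(\bar x_qy_j)}{\bar x_q\bar y_q}\in\Big[1-\frac1{5Z},\,1+\frac1{5Z}\Big].$$
Every block has a revealed entry, at which $B_{ij}\le\Theta^3+K\tau\le\sqrt Z$. So $z_p/z_q\le2\sqrt Z$, and the first claim follows.

Since $|V|\le\sqrt Z$, at most $6Z^{7/2}N$ entries lie outside the four terminal blocks. On each of them $|B-A|\le3\sqrt Z$. They contribute at most $(54Z^{9/2}N)^{1/2}\le N/2$ to the norm. On the terminal blocks, replacing $B$ by $z_p/z_q$ changes the norm by at most $2NZ^{-1/2}\le N/2$. This proves (15). □

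Run an $(M,K)$-optimal method on the instance, and let $\alpha$ be the average of its output over block $(\mathsf s,\mathsf t)$.

**If the value is at least $1-\zeta$.** Take $u$ from Proposition B.1(i), and let $A_{pq}=2^{u_p-u_q}$. Then $A\in\mathcal A_\rho$, and $A$ agrees with the data on the diagonal blocks and the special entries. Thus
$$\kappa Z/4\le\delta^2\le\kappa Z+|V|^2\Theta^6\le2\kappa Z.$$
By (14),
$$\tau/\Gamma\le10K\sqrt\kappa\,\tau\le\delta\le30K\sqrt\kappa\,\tau\le\tau,$$
so the hint is valid.

Let $B$ be any competitor with $\|B-A\|_\Omega\le K\delta$. At some special entry,
$$|B_{ij}-\Theta|\le K\delta\,\Theta/\tau\le30K^2\sqrt\kappa\,\Theta\le0.15\,\Theta/M.$$
Lemma B.1 gives $|z_{\mathsf s}/z_{\mathsf t}-\Theta|\le0.15\,\Theta/M+1$, and in particular $z_{\mathsf t}/z_{\mathsf s}\le1$. By (15), $\omega(A,K\delta)\le N(0.15\,\Theta/M+3)$. Hence (1) forces
$$|\alpha-\Theta|\le0.15\,\Theta+3M<\Theta/4.$$

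**If the value is at most $\zeta$.** Let $A$ be the all-ones matrix. Only the special entries are perturbed, so $\delta=(1-1/\Theta)\tau$, and the hint is again valid.

Let $B$ be any competitor with $\|B-A\|_\Omega\le K\delta$, and take $z$ from Lemma B.1. Summing over the revealed entries outside the diagonal blocks gives
$$\sqrt{Z\,\mathcal C(\log_2z)}\le K\tau+\sqrt{4Z}\cdot Z^{-1/2}\le\sqrt Z/10.$$
By Proposition B.1(ii), both $z_{\mathsf s}/z_{\mathsf t}$ and its reciprocal are at most $\sqrt\Theta$. By (15), $\omega(A,K\delta)\le3N\sqrt\Theta$. Hence (1) forces
$$|\alpha-1|\le3M\sqrt\Theta<\Theta/4.$$

Comparing $\alpha$ with $\Theta/2$ therefore distinguishes the two cases in polynomial time. This proves Theorem 2. □

## C Technical Lemmas

**Lemma C.1.** *If $\epsilon\le2^{-j}$, then $D_F(N_{j,\epsilon})\le2D_F(P_j)$.*

*Proof.* In each coordinate draw $(x,y)\sim P_j$. If $x$ is last in its cell, then with probability $\epsilon2^j$ draw $y'$ afresh from that cell. In all other cases put $y'=y$. Then $(x,y')\sim P_j$. Since $y$ is independent of the event that $x$ is last in its cell, $(y,y')\sim N_{j,\epsilon}$. The triangle inequality concludes. □

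**Lemma C.2.** *Every $F:\mathbb Z_r^R\to\mathbb R$ satisfies*
$$\mathbb E|F(x+H\mathbf 1)-F(x)|\le2\sum_{j:\ H<2^j\le r}D_F(N_{j,2H/2^j}).$$

*Proof.* For $H\le2^j\le r$, let $\Pi_j$ be the coupling that adds $2^j$ with probability $H/2^j$, and otherwise does nothing. The first of these is the shift by $H$, and the last is the identity. It suffices to prove
$$D_F(\Pi_{j-1})\le D_F(\Pi_j)+2D_F(N_{j,2H/2^j}).$$

We construct $x,x',y',y$ in each coordinate. With probability $1-2H/2^j$, they all equal one uniform element. Otherwise, choose a uniform cell index $k$ and independent uniform positions $\beta,\beta'\in\{0,\dots,2^j-1\}$. Let $\xi=\mathbf 1\{\beta\ge2^{j-1}\}$, and set, modulo $r$,
$$x=2^jk+\beta,\qquad x'=2^jk+\beta',\qquad y'=x'+2^j\xi,\qquad y=x+2^{j-1}.$$

Clearly $(x,y)\sim\Pi_{j-1}$ and $(x,x')\sim N_{j,2H/2^j}$. The bit $\xi$ is fair and independent of $x'$, so $(x',y')\sim\Pi_j$. Finally, $y'$ and $y$ both lie in cell $k+\xi$. This index is uniform and independent of their positions, which are themselves independent and uniform. So $(y',y)\sim N_{j,2H/2^j}$, and the triangle inequality concludes. □

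For the last lemma we use the invariance principle in the following form.

**Invariance principle [17].** *Fix a centered, finitely supported distribution on a Euclidean space, an integer $d$, and $\Lambda,\eta>0$. There is $\iota'>0$ such that the following holds for every $R$. Let $\xi_1,\dots,\xi_R$ be independent with this distribution, and let $g_1,\dots,g_R$ be independent centered Gaussian vectors with the same covariance. Let $p$ be a polynomial of degree at most $d$ that is affine in each of its $R$ vector arguments. If $\|p(\xi)\|_2\le\Lambda$ and all influences of $p(\xi)$ are at most $\iota'$, then*
$$\big|\,\mathbb E|p(\xi)|-\mathbb E|p(g)|\,\big|\le\eta.$$

This is Theorem 3.18 of [17], applied after a linear change of variables that makes the coordinates orthonormal, with a smooth uniform approximation of $|\cdot|$ as the test function.

**Lemma C.3.** *Given $b$ and $d$, there are $\iota>0$ and rates $\epsilon_j\le2^{-j}$, independent of $R$, with the following property. If $Q:\mathbb Z_r^R\to\mathbb R$ has degree at most $d$, norm $\|Q\|_2\le T$, and all influences at most $\iota$, then*
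$$D_Q(N_{j,2H/2^j})\le2\sqrt H\,D_Q(N_{j,\epsilon_j})+1\qquad\text{whenever }H<2^j\le r.$$

*Proof.* Fix $j$, and let $k=2\sqrt H$, which is an integer. Define $\theta\in(0,\pi/2]$ by $1-\cos\theta=2H/2^j$, and put $\epsilon_j=1-\cos(\theta/k)$. Since $1-\cos\theta\ge4\theta^2/\pi^2$ on this interval,
$$\epsilon_j\le\frac{\theta^2}{2k^2}\le\frac{\pi^2}{16}\,2^{-j}\le2^{-j}.$$

Choose an orthonormal basis $\chi_1,\dots,\chi_{r-1}$ of the mean-zero functions on $\mathbb Z_r$, in which each function is either constant on cells (*coarse*) or has mean zero on every cell (*fine*). Write $Q(x)=q(\chi(x_1),\dots,\chi(x_R))$, where $q$ has degree at most $d$ and is affine in each vector argument. Under $N_{j,1-\cos\vartheta}$, the cross-covariance of $\chi(x_i)$ and $\chi(y_i)$ is diagonal. Its entries are $1$ for coarse functions and $\cos\vartheta$ for fine ones.

Let $g,g'$ be independent standard Gaussian arrays of size $R\times(r-1)$. Let $g^\vartheta$ equal $g$ in the coarse positions and $g\cos\vartheta+g'\sin\vartheta$ in the fine positions. The pair $(g^0,g^\vartheta)$ then has the covariances just described.

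The function $Q(x)-Q(y)$ of the independent pairs $(x_i,y_i)$ has degree at most $d$, norm at most $2T$, and influences at most $4\iota$. For small enough $\iota$, the invariance principle gives
$$\Big|D_Q(N_{j,1-\cos\vartheta})-\mathbb E|q(g^0)-q(g^\vartheta)|\Big|\le\frac1{k+1}\qquad\text{for }\vartheta\in\{\theta,\theta/k\}.$$

As in [18], the pairs $(g^{i\theta/k},g^{(i+1)\theta/k})$ for $0\le i<k$ all have the same distribution. Therefore
$$\mathbb E|q(g^0)-q(g^\theta)|\le k\,\mathbb E|q(g^0)-q(g^{\theta/k})|.$$
Combining the last two displays proves the inequality for this $j$. Taking the smallest $\iota$ over the finitely many values of $j$ completes the proof. □
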